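# A sharp trade-off between prior mass and Ky Fan error for Tikhonov regularization with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finitely smoothing linear problem with Gaussian noise of level $\sigma$, whose solution lies in a ball $B$ of $B^s_{p,p}$, with $1\le p<2$ and $\varsigma=s+d(\frac12-\frac1p)>0$. Let $r_\sigma$ be the rate of linear methods. Suppose that the penalty grows at least like a $p$-th power and satisfies a parallelogram inequality, as every norm does when $p=1$. We prove that the MAP estimator can have worst-case Ky Fan error $\epsilon\le c_0r_\sigma$ only if its prior gives $B$ probability at most $\exp(-c\,\epsilon^{-d/\varsigma}\ln(r_\sigma/\epsilon))$, whatever the discretization. For $p=1$ the same holds for the conditional mean of every even log-concave prior. Under a two-sided smoothing condition, the truncated Besov prior attains this order in a polynomial range of $\epsilon$. Neither condition on the penalty can be dropped.

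**Overview**

1. Introduction
2. A lower bound theorem
3. Convergence rates
4. Examples

## 1. Introduction

### Starting question

*How fast can Tikhonov regularization with a sparsity penalty converge, if the prior behind the penalty must regard the a-priori bound $\|x^\dagger\|_{s,p}\le\varrho$ as likely?*

The parameter choice of Gerth and Ramlau [11] contains this requirement. We show that, for a large class of penalties, it cancels the entire advantage in rate that sparsity has over linear regularization.

### The model

Let $\{\psi_\lambda\}$ be an orthonormal basis of a real Hilbert space $\mathcal X$, with $N_j\asymp2^{jd}$ elements on each level $|\lambda|=j\ge0$. Write $x_\lambda=\langle x,\psi_\lambda\rangle$ and $V_J=\operatorname{span}\{\psi_\lambda:|\lambda|\le J\}$. Fix $1\le p<2$, $\varsigma=s+d(\frac12-\frac1p)>0$ and $\varrho>0$, and put
$$\|x\|_{s,p}^p=\sum_\lambda2^{\varsigma p|\lambda|}|x_\lambda|^p,\qquad B=\{x:\|x\|_{s,p}\le\varrho\}.$$
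The data are
$$y^\sigma=Ax^\dagger+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m),\quad x^\dagger\in B,\quad 0<\sigma\le1 .$$
Throughout, the linear operator $A:\mathcal X\to\mathbb R^m$ satisfies, for some $\beta\ge0$,
$$\|Ah\|^2\le A_u^2\sum_\lambda2^{-2\beta|\lambda|}h_\lambda^2\qquad(h\in\mathcal X).\tag{U}$$
Only the error estimates of Sections 3 and 4 also need, on the discretization level $J$,
$$\|Ah\|^2\ge A_l^2\sum_\lambda2^{-2\beta|\lambda|}h_\lambda^2\qquad(h\in V_J).\tag{L}$$
These are the two halves of the smoothing condition in [7, 11].

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,p,\beta,\varrho,A_l,A_u$ and the bounds for $N_j2^{-jd}$. They do not depend on $\sigma$, $m$ or the discretization. In Section 2 they are also independent of the prior.

Put $b=\varsigma+\beta$ and $S_j=\sigma^{-2}2^{-2bj}$. Let $\ell\ge0$ be the real number with $S_\ell=2^{\ell d}$, and define
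$$D=2^{\ell d},\qquad r_\sigma=2^{-\varsigma\ell}=\sigma^{\frac{\varsigma}{\varsigma+\beta+d/2}} .$$
This is the classical rate of linear methods on $B$. Thresholding improves on it by a power of $\sigma$ [9, 10].

### Priors and penalties

Let $V$ be any finite-dimensional subspace of $\mathcal X$. A *penalty* is a continuous even function $\Phi:V\to[0,\infty)$ with $e^{-\Phi}$ integrable. Its prior is $\Pi(dx)\propto e^{-\Phi(x)}dx$. The MAP estimator $x^{\rm map}$ is a measurable choice of minimizer of
$$T_y(x)=\frac1{2\sigma^2}\|Ax-y\|^2+\Phi(x),\qquad y=y^\sigma .$$
The conditional mean $x^{\rm cm}$ is the mean of the posterior.

**Definition.** A penalty is *admissible* if, for $x,z\in V$ and $0\le\delta\le1$,
$$\Phi(z+x)+\Phi(z-x)\le2\Phi(z)+2\Phi(x),\tag{P1}$$
$$\Phi(\delta x)\le\delta^p\Phi(x).\tag{P2}$$

For $0<q\le2$ we have $|u+v|^q+|u-v|^q\le2(u^2+v^2)^{q/2}\le2|u|^q+2|v|^q$. Hence the following penalties, and their sums, are admissible:

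- $\|Wx\|_{\ell^q}^q$ for any injective linear $W$ and $p\le q\le2$. This includes the finite model of [11], where $V=V_J$ and $\Phi=\frac\alpha2\|\cdot\|_{s,p}^p$, a truncation of the Besov prior of [15].
- For $p=1$, every norm on $V$. Examples are total variation with boundary conditions and the analysis or synthesis $\ell^1$-norm of a frame.

### The Ky Fan error

With $\rho_K(x_1,x_2)=\inf\{\epsilon>0:\mathbb P(\|x_1-x_2\|>\epsilon)<\epsilon\}$, we measure an estimator by
$$\mathcal E(\hat x)=\sup_{x^\dagger\in B}\rho_K\big(\hat x(y^\sigma),x^\dagger\big).$$

Gerth and Ramlau treat a discrete problem with $m$ data and $n$ unknowns. They choose $\alpha$ by equating their error bound with the sum of a noise tail probability and $\Pi(B^c)$. The bound is thus informative only when $\Pi(B)$ is near one, which in the finite model requires $\alpha\gtrsim n$. For $\alpha\asymp m\asymp n\gtrsim|\ln\sigma|$, it has order $(\sigma\sqrt n)^{\varsigma/b}$. Adding the truncation error $n^{-\varsigma/d}$ and optimizing gives $n\asymp D$ and the rate $r_\sigma$. We prove that no admissible penalty with $\Pi(B)\ge\frac12$ does better.

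### Earlier work

Conflicts between a faithful prior and a good reconstruction are known for total variation [16], compressed sensing [12] and the Bayesian Lasso [6].

For direct observations, Agapiou and Wang [3, Theorem 4.1] showed that Gaussian priors cannot beat the linear rate. They asked whether Laplace priors must undersmooth [3, Remark 2.5]. The result closest to ours is due to Dolera, Favaro and Giordano [8], who answered this for product Besov–Laplace priors with power scaling in the direct white noise model. They found the exact contraction rates and showed that the unscaled smoothness-matching prior has only the linear rate. Lower bounds for product priors with heavier tails appear in [1].

The lower bounds of [1, 8] rest on explicit one-dimensional posteriors. Ours require no independence, no particular basis for the prior and no diagonal operator. They also determine how much prior mass a given improvement costs.

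## 2. A lower bound theorem

**Theorem 1.** *There are $c_0,c>0$ with the following property. Assume (U). Let $\Phi$ be an admissible penalty, and let $\hat x:\mathbb R^m\to V$ be measurable with $T_y(\hat x(y))\le T_y(0)$ for all $y$. If $\mathcal E(\hat x)\le\epsilon$ and $0<\epsilon\le c_0r_\sigma$, then*
$$\Pi(B)\le\exp\Big(-c\,\epsilon^{-d/\varsigma}\ln\frac{r_\sigma}\epsilon\Big).\tag{1}$$

Both $V$ and $\Phi$ may depend on $\sigma$ and $A$. Besides $x^{\rm map}$, the theorem covers minimizers with a larger, possibly data-dependent, weight on $\Phi$. It also covers any descent method started at $0$, such as the thresholding iteration of [7], with any stopping rule.

**Theorem 2.** *Let $p=1$ and assume (U). The implication of Theorem 1 also holds for $\hat x=x^{\rm cm}$, for every prior with an even log-concave density on a finite-dimensional subspace $V$.*

The main idea is as follows. An estimator that beats $r_\sigma$ must detect each of $N\gg D$ single wavelets, although each has squared signal-to-noise ratio $O(D)$. The prior must therefore be wide in about $N$ directions. A comparison of volumes then leaves very little mass in $B$.

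### Two lemmas

For a prior $\Pi$ and a linear map $G:V\to\mathbb R^m$, define
$$H(z)=\ln\int e^{\langle z,Gx\rangle-\frac12\|Gx\|^2}\,\Pi(dx),\qquad\varphi=-H(0).$$
Fubini's theorem gives $\mathbb Ee^{H(\xi)}=1$. Consequently,
$$\mathbb P(H(\xi)>u)\le e^{-u},\qquad\mathbb EH(\xi)\le0.\tag{2}$$

**Lemma 3** (part (a) adapted from Agapiou, Dashti, Helin [2, Proposition 2.11]). *Let the penalty $\Phi$ satisfy (P1). For all $x\in V$ and $z\in\mathbb R^m$:*

*(a) $\Pi(x+B)\ge e^{-\Phi(x)}\Pi(B)$;*

*(b) $\langle z,Gx\rangle-\frac12\|Gx\|^2-\Phi(x)\le H(z)+\varphi$.*

*Proof.* By symmetry, convexity of the exponential and (P1),
$$\int_{B\cap V}e^{-\Phi(x+w)}dw=\int_{B\cap V}\frac{e^{-\Phi(x+w)}+e^{-\Phi(x-w)}}2\,dw\ge e^{-\Phi(x)}\int_{B\cap V}e^{-\Phi(w)}dw .$$
This is (a). For (b), let $F(x)=\frac12\|Gx\|^2-\langle z,Gx\rangle+\Phi(x)$. Then
$$\tfrac12\big(F(x+w)+F(x-w)\big)\le F(x)+\tfrac12\|Gw\|^2+\Phi(w).$$
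The same symmetrization gives $\int_Ve^{-F}\ge e^{-F(x)}\int_Ve^{-\frac12\|Gw\|^2-\Phi(w)}dw$. Divide by $\int_Ve^{-\Phi}$ and take logarithms. ∎

**Lemma 4.** *Let $\Theta$ be a set of $N\ge1$ indices of level $j$. Put $t=\varrho2^{-\varsigma j}$ and $k=\lceil N/2\rceil$. Suppose that $\|v_\lambda-t\psi_\lambda\|\le t/4$ for $\lambda\in\Theta$. Then there are $k$ of these vectors, $v_1,\dots,v_k$, and a linear map $Q:\mathcal X\to\mathbb R^k$ with*
$$|\det(Qv_1,\dots,Qv_k)|\ge8^{-k},\qquad\operatorname{vol}(QB)\le(C/k)^{k/p}.$$

*Proof.* Let $M=(\langle v_\lambda,\psi_\nu\rangle/t)_{\nu,\lambda\in\Theta}$. The squared Frobenius norm of $M-I$ is at most $N/16$, so at most $N/4$ singular values of $M-I$ exceed $\frac12$. Hence $M$ has at least $k$ singular values $\ge\frac12$.

By the Cauchy–Binet formula, the sum of the squared $k\times k$ minors of $M$ is the $k$-th elementary symmetric function of its squared singular values. This sum is therefore at least $4^{-k}$. There are at most $4^N\le16^k$ such minors, so one has modulus at least $8^{-k}$.

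Its columns select $v_1,\dots,v_k$. Let $Qx=(x_\nu/t)_\nu$, where $\nu$ runs over its rows. Then $QB$ is the unit ball of $\ell^p_k$, whose volume is $(2\Gamma(1+1/p))^k/\Gamma(1+k/p)\le(C/k)^{k/p}$. ∎

### The test solutions

In both proofs, $j$ is the largest integer with $t=\varrho2^{-\varsigma j}\ge8\epsilon$. For small $c_0$ we have $j\ge\ell$ and $\epsilon\le\frac14$. The elements $u_\lambda=t\psi_\lambda$ with $|\lambda|=j$ belong to $B$, and
$$\|Au_\lambda\|^2\le C\sigma^2D,\qquad N_j\asymp\epsilon^{-d/\varsigma},\qquad N_j/D\asymp(r_\sigma/\epsilon)^{d/\varsigma}.\tag{3}$$
Decreasing $c_0$ makes $N_j/D$ as large as we wish. From the error assumption we use only
$$\mathbb P(\|\hat x(y^\sigma)-x^\dagger\|>\epsilon)\le\tfrac14\qquad\text{for }x^\dagger\in\{0\}\cup\{u_\lambda:|\lambda|=j\}.\tag{4}$$
The obstruction thus already occurs for solutions with at most one nonzero coefficient.

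### Proof of Theorem 1

We may assume that $L=-\ln\Pi(B)$ is finite.

*Step 1: each $u_\lambda$ has an approximation with small penalty.* Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $AV_{\lfloor\ell\rfloor}$, and put $A'=(I-P)A$. The rank of $P$ is at most $CD$.

If $\operatorname{dist}(x,B)\le r_\sigma$, the part of $x$ on levels above $\ell$ has norm at most $(\varrho+1)2^{-\varsigma\ell}$. Since $A'$ annihilates the remaining part, (U) gives
$$\|A'x\|^2\le C2^{-2b\ell}=C\sigma^2D.\tag{5}$$
Take $a=2+\sqrt{L/D}$ and $G=aA'/\sigma$. Restricting the integral in $H(0)$ to $B$ shows that $\varphi\le L+Ca^2D$.

Fix $\lambda$, and let $y=Au_\lambda+\sigma\xi$. Consider the events
$$H(\xi)\le2,\qquad\|P\xi\|^2\le4\operatorname{rank}P,\qquad\|\hat x(y)-u_\lambda\|\le\epsilon .$$
By (2), Markov's inequality and (4), their failure probabilities sum to at most $e^{-2}+\frac12<1$. Choose $\xi$ in all three, and set $v=v_\lambda=\hat x(y)$. The inequality $T_y(v)\le T_y(0)$ reads
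$$\frac{\|Av\|^2}{2\sigma^2}+\Phi(v)\le\Big\langle\frac{Au_\lambda}\sigma+P\xi,\frac{Av}\sigma\Big\rangle+\frac{\langle\xi,Gv\rangle}a .$$
By (3), the first term on the right is at most $\|Av\|^2/(2\sigma^2)+CD$. By Lemma 3(b) and (5), the second is at most $CaD+(\Phi(v)+L+2)/a$. Since $a\ge2$, we obtain
$$\|v_\lambda-u_\lambda\|\le\epsilon,\qquad\Phi(v_\lambda)\le K:=C\big(D+\sqrt{DL}\big),\tag{6}$$
where we take $C\ge1$, so that $K\ge1$.

*Step 2: random translates of $B$.* This step adapts the use of shifted balls by Kuelbs and Li [14]. Apply Lemma 4 to all the $v_\lambda$, so that $k=\lceil N_j/2\rceil$. Let $g_1,\dots,g_k$ be independent and uniform on $[-1,1]$, and put
$$Z=K^{-1/p}\sum_{i=1}^kg_iv_i .$$
For a symmetric random vector $Y$, (P1) gives $\mathbb E\Phi(z+Y)\le\Phi(z)+\mathbb E\Phi(Y)$. By induction, (P2) and (6), we get $\mathbb E\Phi(Z)\le k$. Let $X\sim\Pi$ be independent of $Z$. Lemma 3(a) and Jensen's inequality give
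$$\mathbb P(X\in Z+B)\ge e^{-k}\,\Pi(B).$$
On the other hand, $QZ$ has a density bounded by $4^kK^{k/p}$. Conditioning on $X$ yields
$$\mathbb P(X\in Z+B)\le\mathbb P(QZ\in QX-QB)\le4^kK^{k/p}(C/k)^{k/p}.$$
Together these imply
$$L\ge\frac kp\ln\frac k{CK}.\tag{7}$$

*Step 3: conclusion.* Let $R=k/D$, which is large. If $L\ge k\sqrt R$, then $L\ge k\ln R$. Otherwise (6) gives $K\le CkR^{-1/4}$, and (7) gives $L\ge\frac k{16}\ln R$. In both cases, (1) follows from (3). ∎

### Proof of Theorem 2

We use the following facts, in which the constants are universal.

- **(F1)** Linear images, and restrictions to convex sets, preserve log-concavity. An even log-concave measure gives a centred ball at least the mass of any translate of that ball [4].
- **(F2)** A probability density $f(w)e^{-\|w\|^2/2}$ with $f$ log-concave has covariance at most $I$ (Brascamp and Lieb [5]).
- **(F3)** A real log-concave variable $Y$ with mean $0$ and variance $1$ satisfies $\mathbb Ee^{|Y|/C}\le2$ (Borell's lemma, see [4]).
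- **(F4)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec [13], which builds on work of Guan. See [4] for its equivalent forms.

Now let $G=A/\sigma$, and write $\mu_z$ for the posterior given the data $\sigma z$. Its density with respect to $\Pi$ is $\exp(\langle z,Gx\rangle-\frac12\|Gx\|^2-H(z))$. The Hessian of $H$ at $z$ is the covariance of $Gx$ under $\mu_z$. Applying (F1) and (F2) on the subspace $GV$ gives
$$0\preceq\nabla^2H\preceq I.\tag{8}$$

*Step 1: a common noise vector.* Put $\theta_\lambda=Au_\lambda/\sigma$. Choose $\xi$ such that

- $H(\xi)\le\ln8$;
- the mean of $\mu_\xi$ has norm at most $\epsilon$;
- for at least half of the indices $\lambda$ of level $j$, the mean of $\mu_{\xi+\theta_\lambda}$ is within $\epsilon$ of $u_\lambda$.

This is possible because, by (2), (4) and Markov's inequality, the failure probabilities are at most $\frac18$, $\frac14$ and $\frac12$.

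For these indices, let $v_\lambda$ be the mean of $\mu_{\xi+\theta_\lambda}$ minus the mean of $\mu_\xi$. Then $\|v_\lambda-u_\lambda\|\le t/4$, and Lemma 4 applies with $N_j/4\le k\le N_j$.

*Step 2: $\mu_\xi(B)$ is small.* By (8) and (3), the relative entropy satisfies
$$\mathrm{KL}(\mu_{\xi+\theta_\lambda}\,|\,\mu_\xi)=\langle\theta_\lambda,\nabla H(\xi+\theta_\lambda)\rangle-H(\xi+\theta_\lambda)+H(\xi)\le\tfrac12\|\theta_\lambda\|^2\le CD .$$
Since $Q$ maps $V$ onto $\mathbb R^k$, the image of $\mu_\xi$ under $Q$ has a log-concave density with invertible covariance $\Sigma$.

Recall the entropy inequality $\int g\,d\nu\le\mathrm{KL}(\nu|\mu)+\ln\int e^gd\mu$. For a unit vector $w$, apply it to $g(x)=\langle w,\Sigma^{-1/2}Qx\rangle/C$, centred under $\mu_\xi$. Using (F3) and maximizing over $w$, we get $\|\Sigma^{-1/2}Qv_i\|\le CD$. Hadamard's inequality now gives $8^{-k}(\det\Sigma)^{-1/2}\le(CD)^k$. By (F4) and the bound on $\operatorname{vol}(QB)$,
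$$\mu_\xi(B)\le(CD/k)^k.\tag{9}$$

*Step 3: return to the prior.* For $i\le\ell$, the level-$i$ part of any $x\in B$ lies in a Euclidean ball of radius $\varrho2^{-\varsigma i}$. Cover this ball by at most $(3\cdot2^{(b+1)(\ell-i)})^{N_i}$ balls whose radius is $2^{-(b+1)(\ell-i)}$ times as large. Approximate the levels above $\ell$ by zero.

Since $\sum_{i\le\ell}N_i(1+\ell-i)\le CD$, condition (U) shows that $AB$ is covered by $e^{CD}$ balls of radius $C\sigma\sqrt D$. Apply (F1) to the image under $A$ of the restriction of $\Pi$ to $B$. This gives
$$\Pi\big(B\cap\{\|Gx\|\le C\sqrt D\}\big)\ge e^{-CD}\Pi(B).$$
By evenness and $H(\xi)\le\ln8$,
$$\mu_\xi(B)\ge\frac18\int_B\cosh\langle\xi,Gx\rangle\,e^{-\frac12\|Gx\|^2}\,\Pi(dx)\ge e^{-CD}\Pi(B).$$
As $k\ge D$, comparison with (9) yields $\Pi(B)\le(CD/k)^k$. Now (1) follows from (3). ∎

**Remark.** Theorem 2 also restricts posterior contraction. Suppose that, for each $x^\dagger\in B$, the expected posterior mass of $\{\|x-x^\dagger\|>\epsilon\}$ is at most $\frac1{16}$. With probability at least $\frac34$ this mass is at most $\frac14$, and Borell's lemma for norms [4] then gives $\|x^{\rm cm}-x^\dagger\|\le C\epsilon$. Thus (4) holds with $C\epsilon$ in place of $\epsilon$, and so does (1) if $C\epsilon\le c_0r_\sigma$.

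## 3. Convergence rates

The finite Besov model shows that both theorems are sharp. Let $\omega=\min\{1,d/(2b)\}$ if $2b\ne d$, and $\omega=\frac12$ otherwise. Put
$$\tau=1+\omega\Big(\frac2p-1\Big)>1,\qquad r_\sigma^*=\sigma^{\frac{\varsigma}{\varsigma+\beta+d/(2\tau)}} .$$
The ratio $r^*_\sigma/r_\sigma$ is a positive power of $\sigma$.

**Theorem 5.** *Let $\Phi=\frac\alpha2\|\cdot\|_{s,p}^p$ on $V_J$, let $n=\dim V_J$, and let $\hat x$ be $x^{\rm map}$ or $x^{\rm cm}$. Assume (U), and (L) for the level $J$ chosen below.*

*(a) For $J=\lceil\ell\rceil$ and $\alpha=4n/\varrho^p$, we have $\mathcal E(\hat x)\le Cr_\sigma$ and $\Pi(B^c)\le(2/e)^n$.*

*(b) If $Cr_\sigma^*\le\epsilon\le r_\sigma/2$, there is a $J$ with $2^{-\varsigma J}\asymp\epsilon$ such that, for $\alpha=S_J$,*
$$\mathcal E(\hat x)\le\epsilon,\qquad\Pi(B)\ge\exp\Big(-C\epsilon^{-d/\varsigma}\ln\frac{r_\sigma}\epsilon\Big).$$

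If $\beta=0$ and $s>d/p$, then $r_\sigma^*=\sigma^{s/(s+d/2)}$ is the classical minimax rate [10]. In that case (1) has the right order throughout the range between the minimax and the linear rate. We do not claim sharpness below $r_\sigma^*$.

For $p=1$ and large $s$, MAP error bounds of this order also follow by interpolation from [3, Theorem 2.6]. The point of Theorem 5 is the matching prior mass.

**Corollary 6.** *Assume (U), and (L) for $J=\lceil\ell\rceil$. Then, with the infimum over all finite-dimensional $V$ and all admissible penalties,*
$$\inf_{V,\Phi}\ \max\{\mathcal E(x^{\rm map}),\,\Pi(B^c)\}\asymp\sigma^{\frac{\varsigma}{\varsigma+\beta+d/2}} .$$

The proofs use one error estimate. With Section 4 in mind, we state it for
$$\Phi_{\alpha,q}(x)=\frac12\sum_{|\lambda|\le J}\big|\alpha^{1/p}2^{\varsigma|\lambda|}x_\lambda\big|^q,\qquad x\in V_J,\quad0<q\le2 .$$
This penalty satisfies (P1), and $q=p$ gives the Besov penalty. Constants may now also depend on $q$.

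**Lemma 7.** *Assume (U), (L), $\alpha\gtrsim S_J$ and $2^{Jd}\lesssim S_J^\tau$. Suppose that for every $x^\dagger\in B$ there is an $x'\in V_J$ with*
$$\sigma^{-2}\|A(x'-x^\dagger)\|^2+\Phi_{\alpha,q}(x')\lesssim S_J.\tag{10}$$
*Then $\mathcal E(x^{\rm map})\lesssim2^{-\varsigma J}$ for the penalty $\Phi_{\alpha,q}$. If $q\ge1$, the same holds for $x^{\rm cm}$.*

*Proof.* Write $\Phi=\Phi_{\alpha,q}$.

*Step 1: the quantity $\varphi$.* We claim that $\varphi\lesssim S_J$ for the penalty $\Phi$ with $G=A/\sigma$, and also for $\Phi/8$ with $G=A/(4\sigma)$.

Let $\zeta$ have density proportional to $e^{-c|\zeta|^q}$. Then $-\ln\mathbb Ee^{-w\zeta^2}\le C\ln(1+w)$. For $w\le1$ this follows from Jensen's inequality, and for $w>1$ by restriction to $|\zeta|\le w^{-1/2}$. By (U) and independence of the coefficients,
$$\varphi\lesssim\sum_{j\le J}2^{jd}\ln(1+S_j\alpha^{-2/p})\lesssim2^{Jd}\sum_{i\ge0}2^{-id}\ln(1+w_i),\qquad w_i=S_J^{1-2/p}2^{2bi}.$$
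The last sum is $O(w_0^\omega)$. If $2b\le d$, this follows from $\ln(1+w)\le w^\omega/\omega$ and $2b\omega<d$. If $2b>d$, the sum equals $w_0^\omega\sum_iw_i^{-\omega}\ln(1+w_i)$, and $w^{-\omega}\ln(1+w)$ decays at least like a power at both $0$ and $\infty$. Hence $\varphi\lesssim2^{Jd}S_J^{1-\tau}\lesssim S_J$.

Set $u=\varsigma J$, and note that $u\lesssim S_J$.

*Step 2: the MAP estimator.* Apply Lemma 3(b) and (2) to $\Phi/8$ and $A/(4\sigma)$. With probability at least $1-e^{-u}$,
$$\frac{\langle\xi,Ah\rangle}\sigma\le\frac{\|Ah\|^2}{8\sigma^2}+\frac12\Phi(h)+CS_J\qquad\text{for all }h\in V_J.\tag{11}$$
For $\hat x=x^{\rm map}$ and $h=\hat x-x'$, minimality gives
$$\frac{\|A(\hat x-x^\dagger)\|^2}{2\sigma^2}+\Phi(\hat x)\le\frac{\|A(x'-x^\dagger)\|^2}{2\sigma^2}+\Phi(x')+\frac{\langle\xi,Ah\rangle}\sigma.\tag{12}$$
By (P1), $\frac12\Phi(h)\le\Phi(\hat x)+\Phi(x')$. Also $\|Ah\|^2\le2\|A(\hat x-x^\dagger)\|^2+2\|A(x'-x^\dagger)\|^2$. Combining these with (10)–(12), we find that with probability at least $1-e^{-u}$,
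$$\|A(\hat x-x^\dagger)\|\lesssim\sigma\sqrt{S_J}=2^{-bJ}.\tag{13}$$

*Step 3: the conditional mean.* Let $q\ge1$, $G=A/\sigma$ and $\theta=Ax^\dagger/\sigma$. Then $Gx^{\rm cm}=\nabla H(\theta+\xi)$. The function $H$ is even and satisfies (8), which implies the standard inequality
$$H(z')\ge H(z)+\langle\nabla H(z),z'-z\rangle+\tfrac12\|\nabla H(z')-\nabla H(z)\|^2 .$$
Taking $(z,z')=(0,\xi)$ and using (2) gives $\mathbb E\|\nabla H(\xi)\|^2\le2\varphi$.

Next take $(z,z')=(\theta+\xi,\xi)$, and write $\Delta=\nabla H(\theta+\xi)-\nabla H(\xi)$. Since $\mathbb E\nabla H(\xi)=0$, we get from (2) and Lemma 3(b) that
$$\tfrac12\mathbb E\|\Delta-\theta\|^2\le\tfrac12\|\theta\|^2-\mathbb EH(\theta+\xi)\le\tfrac12\|\theta-Gx'\|^2+\Phi(x')+\varphi .$$
Thus $\mathbb E\|Gx^{\rm cm}-\theta\|^2\lesssim S_J$. By (8), $\|Gx^{\rm cm}-\theta\|$ is a $1$-Lipschitz function of $\xi$. Gaussian concentration therefore gives (13) for $x^{\rm cm}$, with probability at least $1-e^{-u}$.

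*Step 4: inversion.* Let $x_J^\dagger$ be the projection of $x^\dagger$ onto $V_J$. Then $\|x^\dagger-x_J^\dagger\|\lesssim2^{-\varsigma J}$ and $\|A(x^\dagger-x_J^\dagger)\|\lesssim2^{-bJ}$. By (L) and (13),
$$\|\hat x-x^\dagger\|\le A_l^{-1}2^{\beta J}\|A(\hat x-x^\dagger_J)\|+C2^{-\varsigma J}\lesssim2^{-\varsigma J}.$$
The exceptional probability is at most $e^{-u}\le2^{-\varsigma J}$, which proves the Ky Fan bound. ∎

*Proof of Theorem 5.* In both parts $\alpha\asymp S_J$, so (10) holds with $x'=x_J^\dagger$. Under $\Pi$, the variable $\Phi(X)$ has a Gamma distribution with shape $n/p$, as observed in [11]. Moreover, $\Pi(B)=\mathbb P(\Phi(X)\le z)$ with $z=\alpha\varrho^p/2$.

(a) Here $n\asymp S_J\asymp D$, so Lemma 7 applies. Since $z=2n$,
$$\Pi(B^c)\le e^{-n}\,\mathbb Ee^{\Phi(X)/2}=e^{-n}2^{n/p}\le(2/e)^n.$$

(b) The condition $2^{Jd}\le S_J^\tau$ is equivalent to $2^{-\varsigma J}\ge r_\sigma^*$. Under it, Lemma 7 gives $\mathcal E(\hat x)\le C_12^{-\varsigma J}$ for some $C_1\ge1$. Take the smallest $J$ with $C_12^{-\varsigma J}\le\epsilon$. Then $J\ge\ell$, and the condition holds if $\epsilon\ge2^\varsigma C_1r_\sigma^*$. Finally,
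$$\Pi(B)\ge\frac{e^{-z}z^{n/p}}{\Gamma(1+n/p)}\ge e^{-z}\Big(\frac z{2n}\Big)^{n/p}.$$
Since $z\lesssim n$ and $n/z\asymp2^{(2b+d)(J-\ell)}$, this gives
$$-\ln\Pi(B)\lesssim n(1+J-\ell)\lesssim\epsilon^{-d/\varsigma}\ln(r_\sigma/\epsilon).\qquad∎$$

*Proof of Corollary 6.* The upper bound is Theorem 5(a), because $n\asymp r_\sigma^{-d/\varsigma}$. For the lower bound, choose $c_1\le c_0$ so small that the right side of (1) is at most $\frac12$ for $\epsilon=c_1r_\sigma$ and all $\sigma\le1$. Then either $\mathcal E(x^{\rm map})>c_1r_\sigma$ or $\Pi(B^c)\ge\frac12\ge r_\sigma/2$. ∎

**Remark.** The lower bounds concern the worst case over the whole ball. They do not address a fixed discrete solution, or an average over solutions drawn from the prior. They also require $\Pi$ to be the prior generated by the penalty. They cover each truncation of the smoother $B^r_p$ prior in the infinite model of [11] when its own penalty is used. They do not bound the mass of that prior when it is paired with a $B^s_p$ penalty.

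## 4. Examples

In each example we assume (L) on the level $J$ that is used.

### A convolution problem

Take a periodic version of the convolution in [11], with Fourier multiplier comparable to $(1+|k|^2)^{-1/2}$ and sufficiently regular wavelets. Measuring the orthogonal projection onto the image of $V_J$, in orthonormal coordinates, gives (U) and (L).

For $d=p=s=\beta=1$ we have $r_\sigma=\sigma^{1/4}$ and $r_\sigma^*=\sigma^{4/15}$. No norm penalty whose prior gives $B$ probability at least $\frac12$ has worst-case MAP error $o(\sigma^{1/4})$. For $\frac14<\gamma<\frac4{15}$ and small $\sigma$, the least value of $-\ln\Pi(B)$ among admissible penalties with error at most $\sigma^\gamma$ has order $\sigma^{-2\gamma}|\ln\sigma|$.

### Condition (P2) is needed

Every smaller exponent $0<q<p$ breaks the barrier. For $p=1$, this means a nonconvex penalty.

Use $\Phi_{\alpha,q}$ with $J=\lceil(1+\eta)\ell\rceil$, $n=\dim V_J$ and $\alpha=2n\,\mathbb E|\zeta|^p/\varrho^p$, where $\zeta$ has density proportional to $e^{-|\zeta|^q/2}$. We claim that, for small $\eta>0$,
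$$\max\{\mathcal E(x^{\rm map}),\Pi(B^c)\}\lesssim r_\sigma^{1+\eta}.$$

Under the prior, $\|X\|_{s,p}^p=\alpha^{-1}\sum_\lambda|\zeta_\lambda|^p$, with $n$ independent copies of $\zeta$. All moments of $\zeta$ are finite. Markov's inequality for high central moments of the sum shows that $\Pi(B^c)$ decays faster than every power of $n$.

To check (10), put $z_\lambda=2^{\varsigma|\lambda|}x^\dagger_\lambda$, so that $\sum|z_\lambda|^p\le\varrho^p$. Form $x'$ by keeping or deleting each coefficient, whichever is cheaper. By (U), the left side of (10) is at most a constant times
$$S_J+\sum_{|\lambda|\le J}\min\{S_{|\lambda|}z_\lambda^2,\ n^{q/p}|z_\lambda|^q\}.$$
Let $\vartheta=(p-q)/(2-q)\in(0,1)$ and $0\le h\le J$. On levels above $J-h$, we have $S_{|\lambda|}\lesssim n2^{2bh}$. There we bound the minimum by the geometric mean with weights $\vartheta$ and $1-\vartheta$. On the other levels we use its second entry and Hölder's inequality. The sum is then at most a constant times
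$$2^{2bh\vartheta}\,n^{\vartheta+(1-\vartheta)q/p}+n\,2^{-hd(1-q/p)} .$$
With $h$ a small fixed multiple of $J$, this is $O(n^{1-\delta})$ for some $\delta>0$ independent of $\eta$.

Now $n\asymp D^{1+\eta}$ and $S_J\asymp D^{1-2b\eta/d}$. For small $\eta$ we therefore have both $n^{1-\delta}\lesssim S_J$ and $n\lesssim S_J^\tau$. Lemma 7 proves the claim.

### Condition (P1) is needed

Let $J$ be the largest integer with $2^{-\varsigma J}\ge r_\sigma^*$. On $V_J$ take
$$\Phi(x)=\kappa\big(\|x\|_{s,p}^p-\varrho^p\big)_+,\qquad\kappa\ge S_J .$$
This penalty is convex and satisfies (P2). Since $\Pi(B)\to1$ as $\kappa\to\infty$, we can arrange that $\Pi(B^c)\le r_\sigma^*/2$.

Use (12) for this penalty with $x'=x_J^\dagger$, so that $\Phi(x')=0$. Use (11) for $\Phi_{\alpha,p}$ with $\alpha=S_J$. For $h=x^{\rm map}-x'$ we have
$$\tfrac12\Phi_{\alpha,p}(h)\le\Phi_{\alpha,p}(x^{\rm map})+\Phi_{\alpha,p}(x')\le\Phi(x^{\rm map})+\varrho^pS_J .$$
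Thus (13) follows as before, and $\mathcal E(x^{\rm map})\lesssim r_\sigma^*$.

For $p=1$, Theorem 2 still applies to this prior and gives $\mathcal E(x^{\rm cm})\gtrsim r_\sigma$. The mode of this log-concave posterior therefore has a polynomially smaller worst-case error than its mean.
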